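# On existence of equilibria in Nash–Cournot models with concave costs: a proof in one variable

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the Nash–Cournot model of Muu, Nguyen and Quy. Its strategy sets are compact intervals, its prices are affine, nonincreasing and firm-dependent, and its costs are piecewise-linear concave, with slopes below the price intercepts. They used Kakutani's theorem to prove that an equilibrium exists when the price margins are large enough. We prove this theorem, under the same hypotheses, by factoring a difference of profits and solving one piecewise-linear equation in one unknown. No fixed point theorem, potential function or compactness argument is needed, and the equilibrium is obtained explicitly. Without the condition on the margins, the same equation yields an equilibrium in one pass through the pieces of the cost functions.

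**Keywords** Nash–Cournot model · Concave cost · Existence of equilibrium · Elementary proof · Algorithm

## 1 Introduction

In a Cournot market, several firms choose their outputs of one commodity, and the price that each receives depends on the total. Economies of scale lead to concave costs. A firm's profit may then have several local maxima, so the usual existence theorems for concave games do not apply directly.

Muu, Nguyen and Quy [6] studied such a market with affine prices and piecewise-linear concave costs. Their existence theorem [6, Proposition 3.1] gives a global equilibrium under a lower bound on the price margins, which is condition (3.1) below. The proof passes through a mixed variational inequality, Berge's maximum theorem and Kakutani's fixed point theorem. They also gave an algorithm that searches the boxes on which all costs are affine. Further methods for concave costs appear in [1,7,9].

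Existence can also be obtained from game theory, even without (3.1). One route is the theory of decreasing best replies [2,4,8]. The shortest route we know is the potential function of Slade [11] and of Monderer and Shapley [5], which adapts to firm-dependent prices (Remark 3.2). It obtains the equilibrium by compactness, as a global minimizer of an auxiliary, generally nonconvex, function of $n$ variables.

In this paper we show that the theorem of [6] needs neither a fixed point theorem nor an optimization in $n$ variables. We write the equilibrium down in terms of the zero of an increasing piecewise-linear function of one variable. We then verify it by reading off the signs of two factors. Taking total output as the only unknown is a device of Selten [10] and of Szidarovszky and Yakowitz [12]. The observation that (3.1) excludes all but the last piece of each cost function is from [6, Remark 3.2]. Our contribution is to combine the two through a single identity, which makes the remaining machinery unnecessary.

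The model is stated in Section 2, and the whole proof is in Section 3. Section 4 is a supplement: it recovers [6, Proposition 4.1] and computes an equilibrium without assuming (3.1). A small example ends the paper.

## 2 The model with piecewise-linear concave cost

There are $n$ firms. Firm $i$ chooses its output in $U_i=[\eta^i_0,\eta^i_{n_i}]$, which is divided by points $0\le\eta^i_0<\dots<\eta^i_{n_i}<+\infty$ into the pieces
$$J^i_k:=[\eta^i_k,\eta^i_{k+1}]\qquad(k=0,\dots,n_i-1).$$
At total output $\sigma$ its price is $p_i(\sigma)=\alpha_i-\beta_i\sigma$, with $\beta_i\ge0$. Its cost $h_i$ is continuous on $U_i$ and affine with slope $a^i_k$ on $J^i_k$, where
$$\alpha_i>a^i_0>a^i_1>\dots>a^i_{n_i-1}>0.\tag{2.1}$$
These assumptions are made in [6, Proposition 3.1], and they are in force throughout.

If firm $i$ produces $y$ and its rivals together produce $z$, its profit is
$$f_i(z,y):=y\,p_i(z+y)-h_i(y).$$
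A point $x\in U:=U_1\times\dots\times U_n$ is a (global) *equilibrium* if each $x_i$ maximizes $f_i(z_i,\cdot)$ on $U_i$, where $z_i:=\sum_{j\ne i}x_j$.

The results of [6] are phrased for the variational inequality of finding $x\in U$ such that
$$\Phi(x,y):=\sum_{i=1}^n\big[f_i(z_i,x_i)-f_i(z_i,y_i)\big]\ge0\qquad\forall y\in U.\tag{P}$$
Its solutions are exactly the equilibria. Indeed, at an equilibrium every term is nonnegative, and the converse follows by changing one coordinate at a time.

## 3 Existence of an equilibrium point

Let $[\ell_i,u_i]:=[\eta^i_{n_i-1},\eta^i_{n_i}]$ be the last piece of $U_i$, and let $a_i:=a^i_{n_i-1}$ be the slope of $h_i$ there. Put
$$c_i:=\frac{\alpha_i-a_i}{\beta_i}\quad(c_i:=+\infty\text{ if }\beta_i=0),\qquad X_i(s):=\max\{\ell_i,\min\{u_i,\,c_i-s\}\}.$$

**Theorem 3.1** (cf. [6, Proposition 3.1]) *Suppose that*
$$\alpha_i-a^i_0\ \ge\ \beta_i\Big(\sum_{j\ne i}u_j+2\ell_i\Big)\quad\text{whenever } n_i>1\text{ and }\beta_i>0.\tag{3.1}$$
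*Then* (P) *has a solution, namely $x_i=X_i(s)$ $(i=1,\dots,n)$, where $s$ is the unique root of $s=\sum_i X_i(s)$.*

*Proof* The function $s-\sum_iX_i(s)$ is continuous and piecewise linear with all slopes at least $1$, so it has exactly one zero $s$. Fix $i$ and let $z=s-x_i=\sum_{j\neq i}x_j$. For distinct $y,w\in U_i$, factoring $y^2-w^2$ gives
$$f_i(z,w)-f_i(z,y)=(w-y)\left[p_i(z+w+y)-\frac{h_i(w)-h_i(y)}{w-y}\right].\tag{3.2}$$

(a) Let $y\ge\ell_i$, $y\ne x_i$, and take $w=x_i$. The bracket equals $p_i(s+y)-a_i$, which has the sign of $c_i-s-y$. By the definition of $X_i$, either $y<x_i\le c_i-s$ or $y>x_i\ge c_i-s$. So the two factors have the same sign, and $f_i(z,y)<f_i(z,x_i)$.

(b) Let $y<\ell_i$, so that $n_i>1$, and take $w=\ell_i$. The bracket is at least $p_i(z+\ell_i+y)-a^i_0$. This is positive, by (3.1) and $z\le\sum_{j\ne i}u_j$ if $\beta_i>0$, and by (2.1) if $\beta_i=0$. Together with (a), this gives $f_i(z,y)<f_i(z,\ell_i)\le f_i(z,x_i)$. □

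*Remark 3.1* The function $s-\sum_iX_i(s)$ has at most $2n$ breakpoints, namely the finite numbers among $c_i-u_i$ and $c_i-\ell_i$. To find its zero, one checks its signs at these points and solves one linear equation. Thus the proof constructs the equilibrium by finitely many arithmetic operations and comparisons. In particular, rational data give a rational equilibrium.

*Remark 3.2* For comparison, here is the potential argument of [5,11], adapted to this model by dividing by $\beta_i$ as in [6, Lemma 4.2]. A firm with $\beta_i=0$ does best at $u_i$ whatever its rivals do, so fix its output there. Over the remaining outputs, minimize
$$\sum_{i:\,\beta_i>0}\frac{h_i(x_i)-\alpha_ix_i}{\beta_i}+\sum_{i\le j}x_ix_j.$$
A minimizer exists by the Weierstrass theorem. It is an equilibrium because, for $\beta_i>0$, the terms containing $x_i$ add up to $-f_i(z_i,x_i)/\beta_i$.

This argument covers all continuous costs and does not need (3.1), and we do not claim to improve on its length or generality. The proof of Theorem 3.1 is simpler in what it rests on. It replaces the potential, the compactness theorem and the global minimization in $n$ variables by one piecewise-linear equation in one unknown.

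## 4 A solution method without the margin condition

We now apply the same construction to every piece. Let $c^i_k:=(\alpha_i-a^i_k)/\beta_i$, with the value $+\infty$ if $\beta_i=0$, and put
$$X^i_k(s):=\max\{\eta^i_k,\min\{\eta^i_{k+1},\,c^i_k-s\}\},\qquad Z^i_k(s):=s-X^i_k(s).$$
Then $X^i_k(s)$ is nonincreasing in $s$. It is nondecreasing in $k$, because it lies in $J^i_k$. The map $Z^i_k$ is a continuous increasing bijection of $\mathbb R$.

**Lemma 4.1** *For every $z\in\mathbb R$, a point $w\in J^i_k$ maximizes $f_i(z,\cdot)$ on $J^i_k$ if and only if $w=X^i_k(z+w)$.*

*Proof* Suppose $w=X^i_k(z+w)$. Step (a) above, applied to $J^i_k$ with $s=z+w$, shows that $w$ is the only maximizer. For the converse it is therefore enough that such a $w$ exists. Choose $s$ with $Z^i_k(s)=z$ and take $w=X^i_k(s)$. □

A vector of indices $\kappa=(\kappa_1,\dots,\kappa_n)$ determines the box $\prod_iJ^i_{\kappa_i}$. Let $s(\kappa)$ be the unique root of $s=\sum_iX^i_{\kappa_i}(s)$, and let $x_i(\kappa):=X^i_{\kappa_i}(s(\kappa))$. By monotonicity, for every real $t$,
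$$s(\kappa)\le t\iff\sum_iX^i_{\kappa_i}(t)\le t.\tag{4.1}$$

**Proposition 4.1** (i) *The model restricted to the box $\kappa$ has exactly one equilibrium, namely $x(\kappa)$.* (ii) *Every solution of* (P) *equals $x(\kappa)$ for some $\kappa$.* (iii) *Under* (3.1), *the solution of* (P) *is unique.*

*Proof* (i) By Lemma 4.1, a point $x$ of the box is an equilibrium of the restricted model if and only if $x_i=X^i_{\kappa_i}(\sum_jx_j)$ for all $i$. This means that $x=x(\kappa)$.

(ii) An equilibrium remains one in any box that contains it.

(iii) The inequality $f_i(z,y)<f_i(z,\ell_i)$ of step (b) holds for all feasible outputs of the rivals. Hence every equilibrium lies in $\prod_i[\ell_i,u_i]$, and (i) applies. □

Parts (i) and (ii) contain [6, Proposition 4.1], since the merit function $\theta(x)=\min_{y\in U}\Phi(x,y)$ used there vanishes exactly at the solutions of (P).

The algorithm of [6] may visit all $\prod_in_i$ boxes. To choose a box directly, we attach a threshold to each piece. Let $V^i_k(z):=\max\{f_i(z,w):w\in J^i_k\}$.

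**Lemma 4.2** *For each pair $(i,k)$ there is $\tau^i_k\in[-\infty,+\infty]$, with $\tau^i_0=+\infty$, such that for all $s\in\mathbb R$ and $z=Z^i_k(s)$,*
$$s\le\tau^i_k\iff V^i_k(z)\ge V^i_l(z)\ \text{ for all } l<k.$$

*Proof* For $l<k$ we have
$$V^i_k(z)-V^i_l(z)=\max_{w\in J^i_k}\ \min_{y\in J^i_l}\ \big[f_i(z,w)-f_i(z,y)\big].$$
The bracket is affine in $z$, with slope $-\beta_i(w-y)\in[-\beta_iu_i,0]$. So $V^i_k-V^i_l$ is continuous and nonincreasing. As $Z^i_k$ is continuous and increasing, the numbers $s$ that satisfy all the inequalities form a closed set which contains every number below any of its points. Let $\tau^i_k$ be its supremum. □

By Lemma 4.1, each $V^i_k$ consists of at most three polynomial pieces of degree at most two. The thresholds are therefore found, firm by firm, by solving equations of degree at most two in one unknown.

The method below runs through the thresholds from above. Lowering the total output step by step is the idea behind the existence proofs of Novshek [8] and Kukushkin [4]. A similar greedy ordering is used for routing on two links in [3]. For integer outputs and convex quadratic costs, an efficient method is given in [13].

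**Algorithm**

*Step 1:* List the pairs $(i,k)$ with $k\ge1$ in nonincreasing order of $\tau^i_k$. Set $\kappa:=(0,\dots,0)$.

*Step 2:* Go once through the list. At $(i,k)$, do nothing if $k\le\kappa_i$. Otherwise let $\kappa'$ be $\kappa$ with its $i$th entry changed to $k$, and replace $\kappa$ by $\kappa'$ if $s(\kappa')\le\tau^i_k$.

*Step 3:* Return $x(\kappa)$.

**Theorem 4.1** *For every model of Section 2, whether or not* (3.1) *holds, the algorithm returns a solution of* (P). *It examines at most $1+\sum_i(n_i-1)$ boxes.*

*Proof* Each pair in the list produces at most one new box, which gives the count. Throughout the run,
$$s(\kappa)\le\tau^j_{\kappa_j}\qquad(j=1,\dots,n).\tag{4.2}$$
This is clear at the start. When $(i,k)$ is accepted, the new total is at most $\tau^i_k$. Every other pair $(j,\kappa_j)$ either has $\kappa_j=0$ or came earlier in the list, so $\tau^i_k\le\tau^j_{\kappa_j}$, and (4.2) persists.

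Now let $\kappa$ be the final box, $x=x(\kappa)$ and $s=s(\kappa)$. Fix $i$ and put $z=s-x_i$. By (4.2) and the two lemmas, $x_i$ maximizes $f_i(z,\cdot)$ over the pieces $0,\dots,\kappa_i$. Suppose that it does not do so over $U_i$. Then a maximizer $y$ over $U_i$ lies in a piece $J^i_k$ with $k>\kappa_i$. Put $t:=z+y\ge s$. Lemma 4.1 gives $y=X^i_k(t)$, so $Z^i_k(t)=z$, and Lemma 4.2 gives $t\le\tau^i_k$.

The indices never decrease during the run. Hence, when $(i,k)$ was reached, a trial box $\kappa'$ was formed, with $\kappa'_i=k$ and $\kappa'_j\le\kappa_j$ for $j\ne i$. By monotonicity,
$$\sum_jX^j_{\kappa'_j}(t)\ \le\ y+\sum_{j\ne i}X^j_{\kappa_j}(s)\ =\ y+z\ =\ t.$$
From (4.1) we get $s(\kappa')\le t\le\tau^i_k$. So $(i,k)$ was accepted, which contradicts $k>\kappa_i$. □

*Remark 4.1* Theorem 4.1 and Remark 3.2 each show that every model of Section 2 has an equilibrium. The answer "No" reported for two instances in [6, Table 2] therefore cannot be correct if their data satisfy these assumptions.

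## 5 A numerical example

Take two identical firms with $U_i=[0,5]$, $p_i(\sigma)=10-\sigma$ and $h_i(y)=\min\{7y,\,y+12\}$. The pieces are $[0,2]$ and $[2,5]$, with $c^i_0=3$ and $c^i_1=9$. Condition (3.1) fails. The formula of Theorem 3.1 gives the point $(3,3)$, which is not an equilibrium: each firm earns $-3$ there and could earn $0$ by producing nothing.

For $-1\le z\le3$ we have $V^i_1(z)-V^i_0(z)=6-3z$, which vanishes at $z=2$. The best output in the second piece is then $7/2$, so $\tau^i_1=11/2$. The algorithm accepts the box $(1,0)$, whose total is $9/2$, and rejects the box $(1,1)$, whose total is $6$. It returns the equilibrium $(9/2,\,0)$.
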